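\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\St}{\mathrm{St}}

\title{A landscape analysis of the Procrustes problem in unitarily invariant norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the local minima of the Procrustes problem, which minimizes a unitarily invariant norm of $AX-B$ over the $n\times p$ matrices $X$ with orthonormal columns. When $A$ and $B$ have at least $n+p$ rows, we prove that the problem is free of spurious local minima for all data in exactly two cases, up to scaling of the norm. One is the classical square problem in the Frobenius norm. The other is the complex problem in the spectral norm, square or rectangular, for which we find a convexity-like structure. For the real problem in the spectral norm, we show that every nonempty strict sublevel set has exactly $2^e$ connected components, where $e\le p$ is read off from an explicit function of one variable. The real problem can have exponentially many spurious local minima. They all disappear, with no change in the optimal value, when $X$ is allowed to be complex.
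\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $\F$ be $\R$ or $\CC$, let $n\ge p\ge1$, and let $A\in\F^{m\times n}$ and $B\in\F^{m\times p}$. The Procrustes problem in a unitarily invariant norm $\nu$ is
\begin{equation}
\label{eq:problem}
\min_{X\in\St_\F}\ \nu(AX-B),\qquad \St_\F:=\{X\in\F^{n\times p} \mid X^*X=I_p\}.
\end{equation}
We call a local minimizer \emph{spurious} if it does not minimize the cost on its connected component of $\St_\F$. The Stiefel manifold $\St_\F$ is connected, except when it is the orthogonal group ($\F=\R$, $n=p$).

If $n=p$ and $\nu$ is the Frobenius norm, the problem is solved by a polar factor of $A^*B$. Alimisis and Vandereycken \cite{AVpolar} explained this tractability through a convexity-like structure on the orthogonal group. They proposed to look for such structures in rectangular and min--max versions of the problem, and in other problems of linear algebra. Problem \eqref{eq:problem} has versions of both kinds. In particular, the spectral norm measures the misfit in the worst direction:
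\begin{equation}
\label{eq:f}
f(X):=\|AX-B\|_2^2=\max_{\|y\|=1}\|(AX-B)y\|^2 .
\end{equation}
This cost is nonsmooth, and in general the polar factor does not minimize it. How benign its non-convexity is was left as a question in \cite[Section 3]{Jasa}.

The least that a global convexity-like structure must do is to exclude spurious local minimizers. For $m\ge n+p$, we determine all the unitarily invariant norms for which \eqref{eq:problem} has none, whatever $A$ and $B$ are (Theorem \ref{thm:class}). Up to a positive factor, they are the following.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & square ($n=p$) & rectangular ($n>p$)\\
\midrule
$\F=\R$ & Frobenius & none\\
$\F=\CC$ & Frobenius, spectral & spectral\\
\bottomrule
\end{tabular}
\end{center}
So there is exactly one benign case besides the classical one. It is treated in Section \ref{sec:complex}, for every $m$. There we join any point of $\St_\CC$ to any better point by a rational curve along which $f$ stays below its initial value.

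Over the reals this property fails, and Section \ref{sec:real} describes the failure exactly, again for every $m$. The connected components of the sublevel sets of $f$, and the way in which they appear and merge, are governed by one eigenvalue of a symmetric matrix that depends on one real parameter. Our results concern the landscape. We do not claim a convergence rate for any algorithm.

\section{Related work}
\label{sec:related}

The square problem in the Frobenius norm was solved in \cite{Schonemann}. Its geodesic weak-quasi-convexity is the subject of \cite{AVpolar}, which follows a similar analysis of the symmetric eigenvalue problem \cite{AVeig}. The real rectangular problem in the Frobenius norm has long been treated by iterative methods \cite{EldenPark} and was recently shown to be NP-hard \cite{Shu}. For $p=1$ it is a trust-region problem on the sphere, which has at most one local minimizer that is not global \cite{Martinez}.

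For other norms, a polar factor remains optimal when $A$ is the identity \cite{FanHoffman}, but not in general \cite{Cape}. Numerical approaches include iterations for a family of orthogonally invariant norms \cite{Watson}, conic reformulations \cite{Fulova} and derivative-free search on the orthogonal group \cite{Jasa}. These works do not determine whether spurious local minimizers exist.

Several of our tools have classical origins. The description of isometries by neutral subspaces is standard in indefinite linear algebra \cite{GLR}, and Lemma \ref{lem:lyap} belongs to the inertia theory of Lyapunov inequalities \cite{CarlsonSchneider}. Quadratic problems in a vector variable are known to behave better over $\CC$ than over $\R$ \cite{BeckEldar}. The inertia of a matrix pencil has been used to study the topology of sets of vectors defined by quadratic inequalities \cite{AgrachevLerario} and the existence of isotropic subspaces \cite{LiSze}. The reflections of Section \ref{sec:real} are an analogue, for inequalities, of a construction on intersections of two quadrics \cite{Donagi}. The successive minimization in Lemma \ref{lem:wells} is Kuiper's method of top-sets \cite{CecilRyan}, and the term ``valley'' is borrowed from \cite{Venturi}. Our main contributions are Theorems \ref{thm:complex}, \ref{thm:real} and \ref{thm:class}.

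\section{Geometry of the Stiefel manifold}
\label{sec:geometry}

We represent the points of $\St_\F$ by subspaces of $\F^{n+p}$. Put
\[
J:=\begin{bmatrix}I_n&0\\0&-I_p\end{bmatrix},\qquad
V_X:=\begin{bmatrix}X\\I_p\end{bmatrix},\qquad L_X:=\operatorname{range}V_X .
\]
A subspace is \emph{neutral} if $u^*Jv=0$ for all its vectors $u,v$. The data enter through the Hermitian matrices
\begin{equation}
\label{eq:M}
M:=\begin{bmatrix}A&-B\end{bmatrix}^*\begin{bmatrix}A&-B\end{bmatrix},
\qquad H_t:=tI-2M\quad(t\in\R).
\end{equation}
For $X\in\St_\F$ we have
\begin{equation}
\label{eq:level}
V_X^*H_tV_X=2\big(tI-(AX-B)^*(AX-B)\big).
\end{equation}
Thus $f(X)<t$ if and only if $H_t$ is positive definite on $L_X$, and $f(X)\le t$ if and only if it is positive semidefinite there. We write
\[
f_*:=\min_{\St_\F}f,\qquad \mathcal S_t:=\{X\in\St_\F\mid f(X)<t\}.
\]

\begin{lemma}
\label{lem:neutral}
The map $X\mapsto L_X$ is a bijection from $\St_\F$ onto the set of neutral subspaces of dimension $p$. If the columns of $\left[\begin{smallmatrix}V_1\\V_2\end{smallmatrix}\right]$, with $V_2\in\F^{p\times p}$, are a basis of such a subspace, then $V_2$ is invertible and $X=V_1V_2^{-1}$.
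\end{lemma}

\begin{proof}
Neutrality means $V_1^*V_1=V_2^*V_2$. So $V_2y=0$ implies $V_1y=0$, and then $y=0$. Hence the subspace is $L_X$ for the unique matrix $X=V_1V_2^{-1}$. Finally, $L_X$ is neutral if and only if $X^*X=I$.
\end{proof}

To compare two points, we use the following bases.

\begin{lemma}[Adapted bases]
\label{lem:bases}
Let $X\in\St_\F$, $Y\in\mathcal S_t$ and $H=H_t$. Let the columns of $D$ be a basis of $L_X\cap L_Y$. Let those of $U$ and $W$ be bases of its $H$-orthogonal complements in $L_X$ and in $L_Y$. Then $[D,U]$, $[D,W]$ and $[D,U,W]$ are bases of $L_X$, $L_Y$ and $L_X+L_Y$, and $U^*JW$ is invertible.
\end{lemma}

\begin{proof}
The claims about bases hold because $H$ is positive definite on $L_X\cap L_Y$. Let $w=V_Yy$ lie in the range of $W$ and satisfy $U^*Jw=0$. Since $L_Y$ is neutral, also $D^*Jw=0$. Hence $V_X^*Jw=0$, that is, $X^*Yy=y$. This gives
\[
\|Xy-Yy\|^2=2\|y\|^2-2\re(y^*X^*Yy)=0 .
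\]
So $w\in L_X\cap L_Y$, which forces $w=0$.
\end{proof}

After changing the basis $W$, we may assume $U^*JW=I$. In the basis $[D,U,W]$, the forms $J$ and $H$ then have the Gram matrices
\begin{equation}
\label{eq:gram}
\begin{bmatrix}0&0&0\\0&0&I\\0&I&0\end{bmatrix}
\qquad\text{and}\qquad
\begin{bmatrix}D^*HD&0&0\\0&Q&K\\0&K^*&R\end{bmatrix}.
\end{equation}
Here $D^*HD\succ0$ and $R\succ0$. Moreover, $Q\succeq0$ if $f(X)\le t$, and $Q\succ0$ if $f(X)<t$. Only the block $K$ is uncontrolled.

\section{Convexity-like properties in the spectral norm}
\label{sec:complex}

Over $\CC$, the block $K$ can always be made harmless.

\begin{lemma}
\label{lem:lyap}
For every square complex matrix $K$ there is an invertible matrix $Z$ with $Z^*=-Z$ and $KZ+(KZ)^*\succeq0$.
\end{lemma}

\begin{proof}
If $Z$ works for $K$, then $TZT^*$ works for $TKT^{-1}$. So it suffices to treat a Jordan block $\mu I+\varepsilon N$, where $N$ is the nilpotent shift and $\varepsilon>0$ can be chosen freely. If $\mu\notin\R$, take $\varepsilon=|\im\mu|$ and $Z=-i\sign(\im\mu)I$. Then
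\[
KZ+(KZ)^*\succeq2(|\im\mu|-\varepsilon)I=0 .
\]
If $\mu\in\R$, let $E$ have ones on the antidiagonal and zeros elsewhere. Then $KE$ is real symmetric, so $Z=iE$ gives $KZ+(KZ)^*=0$.
\end{proof}

\begin{theorem}[Quasi-convexity along rational curves]
\label{thm:complex}
Let $\F=\CC$ and let $A,B$ be arbitrary. Suppose that $X,Y\in\St_\CC$ satisfy $f(X)\le t$ and $f(Y)<t$. Then there are a rational curve $\gamma:[0,1]\to\St_\CC$ from $X$ to $Y$ and a constant $c>0$, depending on $A,B,X,Y$ and $t$, such that
\[
f(\gamma(s))\le t-cs^2\qquad\text{for all }s\in[0,1].
\]
\end{theorem}

\begin{proof}
Take bases as in \eqref{eq:gram}, take $Z$ from Lemma \ref{lem:lyap}, and put
\[
V(s):=[\,D,\ (1-s)U+sWZ\,].
\]
The ranges of $V(0)$ and $V(1)$ are $L_X$ and $L_Y$, and $V(s)$ has rank $p$ for every $s$. By \eqref{eq:gram},
\[
V(s)^*JV(s)=\diag\big(0,\ s(1-s)(Z+Z^*)\big)=0 .
\]
Lemma \ref{lem:neutral} gives $V(s)=V_{\gamma(s)}T(s)$, where $T(s)$ is the invertible bottom block of $V(s)$ and $\gamma$ is a rational curve in $\St_\CC$. Again by \eqref{eq:gram}, $V(s)^*HV(s)$ is block diagonal. Its blocks are $D^*HD$ and
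\[
(1-s)^2Q+s(1-s)\big(KZ+(KZ)^*\big)+s^2Z^*RZ\ \succeq\ s^2Z^*RZ .
\]
Since $Z$ is invertible, $V(s)^*HV(s)\succeq c_1s^2I$ for some $c_1>0$. Therefore
\[
V_{\gamma(s)}^*HV_{\gamma(s)}\succeq\frac{c_1s^2}{\max_{0\le u\le1}\|T(u)\|_2^2}\,I ,
\]
and \eqref{eq:level} gives the result.
\end{proof}

\begin{corollary}
\label{cor:benign}
On $\St_\CC$, every local minimizer of $f$ is global, and every nonempty set $\mathcal S_t$ is path-connected.
\end{corollary}

\begin{proof}
If $f(X)>f_*$, apply Theorem \ref{thm:complex} with $t=f(X)$ and a global minimizer $Y$. For the second claim, apply it to any $X,Y\in\mathcal S_t$.
\end{proof}

The next result makes Corollary \ref{cor:benign} relevant to real problems. Its proof converts a complex point below a given level into a real point below the same level.

\begin{proposition}[Rounding]
\label{prop:round}
If $A$ and $B$ are real, then $f$ has the same minimum on $\St_\R$ and on $\St_\CC$.
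\end{proposition}

\begin{proof}
Let $X\in\St_\CC$ with $f(X)<t$. Apply Lemma \ref{lem:bases} to $Y=\overline X$. We can take $D$ real and $W=\overline U$. The complex symmetric matrix $U^TJU$ is then invertible, so we can choose $U$ with $U^TJU=I$.

Let $Q=U^*HU\succ0$. Choose a complex symmetric matrix $K'$ with distinct eigenvalues $\mu_j$ such that
\[
\|U^THU-K'\|_2<\lambda_{\min}(Q).
\]
Its eigenvectors form a basis that is orthogonal for the bilinear form $u^Tv$. Hence $T^TT=I$ and $T^TK'T=\diag(\mu_j)$ for some $T$. Choose $\omega_j\in\CC$ with $\omega_j^2\in\{i,-i\}$ and $\re(\omega_j^2\mu_j)\ge0$.

For a real vector $y\ne0$, put $z=T\diag(\omega_j)y$ and $x=Uz+\overline{Uz}$. Then $x$ is real and
\begin{align*}
x^TJx&=2\re(z^Tz)=2\sum_j\re(\omega_j^2)\,y_j^2=0,\\
x^THx&=2z^*Qz+2\re(z^TU^THUz)>2\re(z^TK'z)\ge0 .
\end{align*}
These vectors $x$ depend linearly and injectively on $y$, and are orthogonal to $D$ for both $J$ and $H$. Together with $D$, they span a real neutral subspace of dimension $p$ on which $H$ is positive definite. It gives a point of $\St_\R$ with $f<t$.
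\end{proof}

\section{The landscape of the real problem}
\label{sec:real}

In this section $\F=\R$. A \emph{valley} is a connected component of a set $\mathcal S_t$. Since $f=t$ on its boundary, every valley contains a local minimizer of $f$. We will show that the valleys are governed by the continuous function
\begin{equation}
\label{eq:g}
g(\lambda):=\text{the $(p+1)$-st smallest eigenvalue of }2M-\lambda J,\qquad\lambda\in\R .
\end{equation}

Fix $t>f_*$, write $H=H_t$, and put
\[
\Lambda_t:=\{\lambda\in\R\mid g(\lambda)<t\}.
\]
This is the set of $\lambda$ for which $H+\lambda J$ has more than $p$ positive eigenvalues. It is open, and its boundary points are roots of the nonzero polynomial $\det(H+\lambda J)$. So it has finitely many connected components, which we call its \emph{intervals}.

As $\lambda\to-\infty$ we have $g\to+\infty$. As $\lambda\to+\infty$ we have $g\to+\infty$ if $n=p$, and $g\to-\infty$ if $n>p$. Thus there is an unbounded interval only when $n>p$, and it has the form $(a,\infty)$. We denote the number of \emph{bounded} intervals by $e(t)$.

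We first attach a sign to each valley and each bounded interval. For $X,Y\in\mathcal S_t$, consider the polynomial
\[
q_{X,Y}(\lambda):=\det\big(V_X^T(H+\lambda J)V_Y\big),
\]
which has degree at most $p$. Roots are always counted with multiplicity.

\begin{lemma}[Signs]
\label{lem:signs}
For each bounded interval $\mathcal I=(a,b)$ of $\Lambda_t$, there is a locally constant function $\chi_{\mathcal I}:\mathcal S_t\to\{-1,1\}$ such that
\[
\chi_{\mathcal I}(X)\chi_{\mathcal I}(Y)=\sign\big(q_{X,Y}(a)\,q_{X,Y}(b)\big)\qquad\text{for all }X,Y\in\mathcal S_t .
\]
In particular, $\chi_{\mathcal I}(X)=\chi_{\mathcal I}(Y)$ if and only if $q_{X,Y}$ has an even number of roots in $\mathcal I$.
\end{lemma}

\begin{proof}
Let $\lambda\notin\Lambda_t$. For $X\in\mathcal S_t$, the form $H+\lambda J$ is positive definite on $L_X$. So it has exactly $p$ positive eigenvalues, and we can write $H+\lambda J=F^TF-N^TN$, where $F$ has $p$ rows. Positivity on $L_X$ implies that $FV_X$ is invertible and that $T_X:=NV_X(FV_X)^{-1}$ satisfies $\|T_X\|_2<1$. Now
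\[
V_X^T(H+\lambda J)V_Y=(FV_X)^T(I-T_X^TT_Y)(FV_Y),
\]
and the middle factor has positive determinant. Hence
\[
\sign q_{X,Y}(\lambda)=\epsilon_\lambda(X)\epsilon_\lambda(Y),\qquad \epsilon_\lambda(X):=\sign\det(FV_X).
\]
Take $\chi_{\mathcal I}=\epsilon_a\epsilon_b$.
\end{proof}

Next we move between valleys by Householder reflections. For a unit vector $v\in\R^n$, put
\[
X^v:=(I-2vv^T)X,\qquad \hat v:=\begin{bmatrix}v\\0\end{bmatrix},\qquad E(X,v):=L_X\oplus\R\hat v .
\]
We call $(\lambda,v)$ \emph{admissible at} $X$ if $H+\lambda J$ is positive definite on $E(X,v)$. This space has dimension $p+1$, so admissibility implies $\lambda\in\Lambda_t$. Since $E(X^v,v)=E(X,v)$, it also implies that $X^v\in\mathcal S_t$ and that $(\lambda,v)$ is admissible at $X^v$.

\begin{lemma}[Reflections]
\label{lem:refl}
Let $\mathcal V$ be a valley of $\mathcal S_t$ and $\mathcal I$ an interval of $\Lambda_t$. The points $X^v$, with $X\in\mathcal V$, $\lambda\in\mathcal I$ and $(\lambda,v)$ admissible at $X$, form a nonempty subset of a single valley $\tau_{\mathcal I}\mathcal V$. Moreover:
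\begin{enumerate}
\item $\tau_{\mathcal I}\tau_{\mathcal I}\mathcal V=\mathcal V$.
\item If $\mathcal I$ is unbounded, then $\tau_{\mathcal I}\mathcal V=\mathcal V$.
\item If $\mathcal I$ is bounded, then $\tau_{\mathcal I}$ reverses the sign $\chi_{\mathcal I}$ and preserves the other signs.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $P=V_X^THV_X\succ0$, $z=V_X^TH\hat v$ and $y=X^Tv$. Taking a Schur complement, we see that $(\lambda,v)$ is admissible at $X$ if and only if
\begin{equation}
\label{eq:psi}
\psi(\lambda):=\hat v^TH\hat v+\lambda\|v\|^2-(z+\lambda y)^TP^{-1}(z+\lambda y)>0 .
\end{equation}
For fixed $X$ and $\lambda$, this expression is a quadratic form in $v$. Since $\R^{n+p}=L_X\oplus(\R^n\times\{0\})$, it has exactly $p$ fewer positive eigenvalues than $H+\lambda J$. For $\lambda\in\mathcal I$ it therefore has at least one.

The lines on which such a form is positive are a nonempty connected subset of the projective space $\R\mathrm P^{n-1}$. Indeed, we can shrink the components along the nonpositive eigenspaces to zero, and the projective space of the remaining subspace is connected. Thus the admissible triples $(X,\lambda,\R v)$ form an open subset of $\mathcal V\times\mathcal I\times\R\mathrm P^{n-1}$ with nonempty connected fibres over the connected set $\mathcal V\times\mathcal I$. The projection is an open map, so this subset is connected. Its image under $(X,\lambda,\R v)\mapsto X^v$ lies in a single valley.

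Claim 1 follows from $(X^v)^v=X$. For claim 2 we have $n>p$, so we can choose $v$ with $y=0$. Then $X^v=X$, and \eqref{eq:psi} holds for large $\lambda$.

For claim 3, let $(\lambda_0,v)$ be admissible at $X$ with $\lambda_0\in\mathcal I$. Since $V_{X^v}=V_X-2\hat vy^T$,
\[
q_{X,X^v}(\lambda)=\det\big(P-2(z+\lambda y)y^T\big)=\det(P)\,\psi'(\lambda).
\]
The polynomial $\psi$ is concave and has degree at most two. The set $\{\psi>0\}$ is connected, contains $\lambda_0$ and lies in $\Lambda_t$. So it lies in $\mathcal I$. As $\mathcal I$ is bounded, $\psi$ has degree two and attains its maximum in $\mathcal I$. Hence $q_{X,X^v}$ has exactly one root, and this root is in $\mathcal I$. Lemma \ref{lem:signs} completes the proof.
\end{proof}

It remains to show that the signs are the only obstruction to joining two points. The proof replaces Lemma \ref{lem:lyap} by a real construction. The non-real eigenvalues of $K$ still yield a curve, while each real eigenvalue yields a reflection.

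\begin{proposition}
\label{prop:exchange}
Let $X,Y\in\mathcal S_t$. If $\chi_{\mathcal I}(X)=\chi_{\mathcal I}(Y)$ for every bounded interval $\mathcal I$ of $\Lambda_t$, then $X$ and $Y$ lie in the same valley.
\end{proposition}

\begin{proof}
Assume $X\neq Y$ and take bases as in \eqref{eq:gram}, with $U=[u_1,\dots,u_r]$ and $W=[w_1,\dots,w_r]$. Then $q_{X,Y}(\lambda)$ is a nonzero constant multiple of $\det(K+\lambda I)$. By Lemma \ref{lem:signs}, this determinant has the same nonzero sign at the two ends of each bounded interval.

\emph{Step 1: simple eigenvalues.} Choose a real matrix $K'$ with $r$ distinct complex eigenvalues, and put $\delta=\|K-K'\|_2$. If $\delta$ is small enough, then $Q':=Q-\delta I$ and $R':=R-\delta I$ are positive definite, and $\det(K'+\lambda I)$ has an even number of roots in each bounded interval. Define a form $H'$ on $L_X+L_Y$ by replacing $Q,K,R$ with $Q',K',R'$ in \eqref{eq:gram}. Then $H\succeq H'$ on this space, because
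\[
\begin{bmatrix}\delta I&K-K'\\(K-K')^T&\delta I\end{bmatrix}\succeq0 .
\]
Replacing $U,W$ by $UT^{-T},WT$ preserves $U^TJW=I$. It changes $Q'$ and $R'$ by congruence and $K'$ by similarity. So we may assume that
\[
K'=\diag(-\lambda_1,\dots,-\lambda_k,K_c),\qquad\lambda_1<\dots<\lambda_k .
\]
Here $K_c$ is block diagonal with blocks $\alpha I_2+\beta\Theta$, where $\beta\ne0$ and $\Theta=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$.

\emph{Step 2: the real eigenvalues.} For $0\le j\le k$, put
\[
L_j:=\spn(D,w_1,\dots,w_j,u_{j+1},\dots,u_r).
\]
By \eqref{eq:gram}, this subspace is neutral. So $L_j=L_{X_j}$ for some $X_j\in\St_\R$, and $X_0=X$. For $j\ge1$ we have
\[
L_{j-1}+L_j=\spn(D,w_1,\dots,w_j,u_j,\dots,u_r).
\]
The entries $(K'+\lambda_jI)_{il}$ vanish for $l\le j\le i$. Hence the Gram matrix of $H'+\lambda_jJ$ on this space is block diagonal. Its blocks are $D^THD$ and principal submatrices of $R'$ and $Q'$. It follows that $H+\lambda_jJ$ is positive definite on $L_{j-1}+L_j$.

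This space has dimension $p+1$ and contains $L_{j-1}$, so it equals $E(X_{j-1},v)$ for some unit vector $v$. Thus $(\lambda_j,v)$ is admissible at $X_{j-1}$, and $X_j=X_{j-1}+vz^T$ for some $z\ne0$. With $c=X_{j-1}^Tv+z/2$, the equation $X_j^TX_j=I$ reads $cz^T+zc^T=0$. This forces $c=0$, so $X_j=X_{j-1}^v$.

Therefore the valley of $X_j$ is obtained from that of $X_{j-1}$ by applying $\tau_{\mathcal I}$, where $\mathcal I$ is the interval containing $\lambda_j$. The $\lambda_j$ that lie in one interval are consecutive, and their number is even if the interval is bounded. By claims 1 and 2 of Lemma \ref{lem:refl}, $X_k$ lies in the valley of $X$.

\emph{Step 3: the non-real eigenvalues.} Let $Z$ be block diagonal with blocks $-\sign(\beta)\Theta$. It is skew-symmetric and invertible, and $K_cZ+(K_cZ)^T\succeq0$. For $s\in[0,1]$, put
\[
P_s=\diag(0_k,(1-s)I),\qquad Z_s=\diag(I_k,sZ),\qquad V(s)=[\,D,\ UP_s+WZ_s\,].
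\]
The range of $V(s)$ is neutral, because $P_s^TZ_s$ is skew-symmetric. The Gram matrix of $H'$ on the columns of $UP_s+WZ_s$ is
\[
P_s^TQ'P_s+Z_s^TR'Z_s+s(1-s)\diag\big(0_k,\ K_cZ+(K_cZ)^T\big).
\]
It is positive definite, since $P_s$ and $Z_s$ have no common nonzero null vector. By Lemma \ref{lem:neutral} and $H\succeq H'$, the matrices $V(s)$ define a path in $\mathcal S_t$ from $X_k$ to $Y$.
\end{proof}

\begin{theorem}[Valleys of the real problem]
\label{thm:real}
Let $\F=\R$, let $A,B$ be arbitrary and let $t>f_*$. Then $\mathcal S_t$ has exactly $2^{e(t)}$ connected components, and $e(t)\le p$. Two points $X,Y\in\mathcal S_t$ lie in the same component if and only if $q_{X,Y}$ has an even number of roots in each bounded interval of $\Lambda_t$.
\end{theorem}

\begin{proof}
The signs $\chi_{\mathcal I}$ define a map from the valleys of $\mathcal S_t$ to $\{-1,1\}^{e(t)}$. It is surjective by claim 3 of Lemma \ref{lem:refl} and injective by Proposition \ref{prop:exchange}. The criterion follows from Lemma \ref{lem:signs}. Finally, choose $X$ and $Y$ with all their signs opposite. Then $q_{X,Y}$ has an odd number of roots in each bounded interval, so $e(t)\le p$.
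\end{proof}

The same construction tells us how the valleys change with the level.

\begin{corollary}
\label{cor:merge}
Let $\F=\R$ and $f_*<t'\le t$. Suppose that exactly $k$ bounded intervals of $\Lambda_t$ meet $\Lambda_{t'}$. Then exactly $2^k$ valleys of $\mathcal S_t$ meet $\mathcal S_{t'}$. Consequently, a number $\theta>f_*$ is the minimum of $f$ on some valley if and only if it is the value of $g$ at a local minimizer of $g$.
\end{corollary}

\begin{proof}
Since $H_t\succeq H_{t'}$, a pair that is admissible at level $t'$ is admissible at level $t$. So if $\mathcal V'\subset\mathcal V$ are valleys and $\mathcal I'\subset\mathcal I$ are intervals at the two levels, then $\tau_{\mathcal I'}\mathcal V'\subset\tau_{\mathcal I}\mathcal V$. The maps $\tau_{\mathcal I'}$ generate a transitive action on the valleys of $\mathcal S_{t'}$. Hence the valleys of $\mathcal S_t$ that meet $\mathcal S_{t'}$ form one orbit under the maps $\tau_{\mathcal I}$ with $\mathcal I\cap\Lambda_{t'}\ne\emptyset$. By Lemma \ref{lem:refl} and Proposition \ref{prop:exchange}, this orbit has $2^k$ elements.

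Now fix $t$ and let $t'$ vary in $(f_*,t)$. The number of these valleys jumps exactly at the minima of $f$ on valleys of $\mathcal S_t$. The number $k$ jumps exactly at the minima of $g$ on bounded intervals of $\Lambda_t$. So these two sets of minima agree above $f_*$.

A minimum of $g$ on a bounded interval is a local minimum. Conversely, $g$ takes each value $\theta$ only finitely often, because $g(\lambda)=\theta$ implies $\det(H_\theta+\lambda J)=0$. So every local minimizer of $g$ is strict, and it minimizes $g$ on a bounded interval of $\Lambda_t$ when $t$ is slightly above its value.
\end{proof}

For square matrices, the bound $e(t)\le p$ is attained by very simple data.

\begin{corollary}[Exponentially many spurious minimizers]
\label{cor:example}
Let $m=n=p$, let $A=\diag(a_1,\dots,a_n)$ with distinct $a_i\in(0,1)$, and let $B=I-A$. For $t$ slightly larger than $1$, the real sublevel set $\mathcal S_t$ has $2^n$ valleys, and only one of them contains a global minimizer. In particular, $f$ has at least $2^{n-1}-1$ spurious local minimizers in $\mathrm{SO}(n)$.
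\end{corollary}

\begin{proof}
Put $b_i=1-a_i$. The eigenvalues of $2M-\lambda J$ are
\[
a_i^2+b_i^2\pm\sqrt{(\lambda-a_i^2+b_i^2)^2+4a_i^2b_i^2}.
\]
Those with a minus sign are at most $(a_i-b_i)^2<1$. Those with a plus sign are at least $1$, with equality only at $\lambda=2a_i-1$. So $g$ is the minimum of the latter. Hence $e(1)=0$, while $e(t)=n$ for $t$ slightly larger than $1$.

Since $f(I)<1$, Theorem \ref{thm:real} applies at both levels. The set $\mathcal S_1$ is connected, so only the valley of $I$ contains values below $1$. Each $\tau_{\mathcal I}$ reverses the determinant, so half of the $2^n$ valleys lie in $\mathrm{SO}(n)$.
\end{proof}

\begin{remark}
These data can be arbitrarily close to the perfectly conditioned, noiseless instance $A=B=I/2$. By Corollary \ref{cor:benign}, none of the spurious points remains a local minimizer on the unitary group.
\end{remark}

\section{General unitarily invariant norms}
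\label{sec:norms}

We now show that there are no further benign cases. The idea is to take data for which the singular values of the residual are almost constant, so that only the subgradients of the norm matter. A subgradient leads to a weighted sum of quadratic functions of the columns of $X$. The next lemma produces such a sum with two separate wells.

Let $\mathbb G$ be $\mathrm{SO}(n)$ if $\F=\R$, and $\mathrm U(n)$ if $\F=\CC$. For $X\in\mathbb G$, with columns $x_j$ and entries $x_{ij}$, put $\ell(X)=x_{11}$ if $\F=\R$, and $\ell(X)=\im x_{11}$ if $\F=\CC$.

\begin{lemma}[Two wells]
\label{lem:wells}
Let $w_1>0$ and $w_2,\dots,w_n\ge0$, and suppose that these $n$ numbers are not all equal. If $\F=\CC$, suppose also that at least two are positive. Then there are a real symmetric matrix $S$, vectors $c_j\in\R^n$ and a map $\iota:\mathbb G\to\mathbb G$ such that the functions
\[
d_j(X):=x_j^*Sx_j+2\re(c_j^Tx_j),\qquad h:=\sum_{j=1}^nw_jd_j
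\]
satisfy $d_j\circ\iota=d_j$, while $\ell\circ\iota=-\ell$ and $\ell\ne0$ at every global minimizer of $h$.
\end{lemma}

\begin{proof}
If $\F=\CC$, let $\iota$ be complex conjugation. If $\F=\R$, choose $b$ with $w_b\ne w_1$, let $\iota$ reverse the signs of columns $1$ and $b$, and allow only $c_1=c_b=0$. The symmetry requirements then hold. The possible functions $h$, with arbitrary constants added, form a real vector space $\mathcal H$.

It suffices to find $h_1,\dots,h_k\in\mathcal H$ such that $\ell\ne0$ on $\mathcal N_k$, where $\mathcal N_0=\mathbb G$ and $\mathcal N_i$ is the set of minimizers of $h_i$ on $\mathcal N_{i-1}$. Indeed, suppose that the minimizers of some $h\in\mathcal H$ on $\mathcal N_i$ avoid the closed set $\{\ell=0\}$. As $\beta\to\infty$, the minimizers of $h+\beta h_i$ on $\mathcal N_{i-1}$ can accumulate only at those points. By compactness, they too avoid $\{\ell=0\}$ for large $\beta$. Descending from $i=k$ to $i=1$ gives the lemma.

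\emph{The real case.} Take $h_1=-\sum_{j\ne1,b}w_jx_{jj}$. On $\mathcal N_1$ we have $x_j=e_j$ for every $j\ne1,b$ with $w_j>0$. On this set, the choice $S=-e_1e_1^T$ with all $c_j=0$ gives the function $-w_1x_{11}^2-w_bx_{1b}^2$. If $w_1>w_b$, its minimizers have $x_{11}=\pm1$. If $w_1<w_b$, we first use $S=-e_be_b^T$ to force $x_b=\pm e_b$, and then $S=-e_1e_1^T$ to force $x_{11}=\pm1$.

\emph{The complex case.} After renumbering the indices $2,\dots,n$, we are in one of two situations. Either $0<w_2\ne w_1$, and we put $\alpha=0$. Or $w_2=w_1$ and $w_3=0$, and we put $\alpha=1/2$. In both situations, $\rho:=\sqrt{1-\alpha^2}$ satisfies $w_2\rho^2\ne w_1$.

Take $h_1=-\sum_{j\ge3}w_j\re x_{jj}$. It fixes $x_j=e_j$ for every $j\ge3$ with $w_j>0$. Using $S=\diag(0,0,1,\dots,1)$, we see that
\[
h_2=w_1\sum_{i\ge3}|x_{i1}|^2+w_2\sum_{i\ge3}|x_{i2}-\alpha\delta_{i3}|^2
\]
agrees on $\mathcal N_1$ with an element of $\mathcal H$. Its minimum there is zero. The points of $\mathcal N_2$ have
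\[
x_1=(u_1,0,\dots,0),\qquad x_2=(\rho u_2,\alpha,0,\dots,0),
\]
where $[u_1,u_2]=(u_{ij})$ ranges over all of $\mathrm U(2)$. For $n=2$ the trailing entries are absent.

Let $S_0$ be a real symmetric $2\times2$ matrix. On $\mathcal N_2$, the choice $S=\diag(S_0,0)$ gives the function $w_1u_1^*S_0u_1+w_2\rho^2u_2^*S_0u_2$. Also, $u_1^*S_0u_1+u_2^*S_0u_2=\Tr S_0$ is constant. Since $w_1\ne w_2\rho^2$, each of the two quadratic forms separately is the restriction of an element of $\mathcal H$. The same is true of $\re(c^Tu_1)$ and $\re(c^Tu_2)$ for $c\in\R^2$, and therefore of
\[
h_3=\Big|u_{22}-\tfrac1{\sqrt2}\Big|^2+\Big|u_{11}+u_{21}+\tfrac1{\sqrt2}\Big|^2 .
\]
With $\zeta=e^{2\pi i/3}$, this function vanishes at the unitary matrix $\frac1{\sqrt2}\left[\begin{smallmatrix}\zeta&-\zeta^2\\\zeta^2&1\end{smallmatrix}\right]$. At any zero we have $|u_{11}|=|u_{21}|=1/\sqrt2$. So $\sqrt2u_{11}$, $\sqrt2u_{21}$ and $1$ are unit complex numbers with sum zero. Hence $\sqrt2u_{11}\in\{\zeta,\zeta^2\}$, and $\ell\ne0$ on $\mathcal N_3$.
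\end{proof}

\begin{theorem}[Classification]
\label{thm:class}
Let $n\ge p\ge1$ and $m\ge n+p$, and let $\nu$ be a unitarily invariant norm on $\F^{m\times p}$. Problem \eqref{eq:problem} is free of spurious local minimizers for all $A\in\F^{m\times n}$ and $B\in\F^{m\times p}$ if and only if one of the following holds:
\begin{enumerate}
\item $n=p$ and $\nu$ is a multiple of the Frobenius norm.
\item $\F=\CC$ and $\nu$ is a multiple of the spectral norm.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Case 2 is Corollary \ref{cor:benign}. Case 1 is classical, and we recall the argument. The problem is to minimize $-\re\Tr(CX)$ with $C=B^*A$. At a local minimizer $X$, differentiation along $Xe^{s\Omega}$ shows that $CX$ is Hermitian and that $\Tr(CX\Omega\Omega^*)\ge0$ whenever $\Omega^*=-\Omega$. Any point in the same component is $Xe^{\Theta}$ with $\Theta^*=-\Theta$. Its cost exceeds that of $X$ by
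\[
\Tr\big(CX(I-\cosh\Theta)\big)=\Tr(CX\Omega\Omega^*)\ge0,\qquad\Omega=\sqrt2\sinh(\Theta/2).
\]

\emph{Necessity.} The norm $\nu$ is a function $\varphi$ of the singular values, where $\varphi$ is a norm on $\R^p$ that is invariant under permutations and sign changes \cite[Chapter IV]{Bhatia}. Fix $\sigma$ in the open cone
\[
\mathcal C:=\{\sigma\in\R^p\mid\sigma_1>\dots>\sigma_p>0\}.
\]
By symmetry and homogeneity, every subgradient $\xi\in\partial\varphi(\sigma)$ satisfies $\xi_1\ge\dots\ge\xi_p\ge0$ and $\xi^T\sigma=\varphi(\sigma)$. In particular $\xi_1>0$. Fix one such $\xi$. Put $w_j=\xi_j/(2\sigma_j)$ for $j\le p$, and $w_j=0$ for $p<j\le n$. In Steps 1 and 2 we show that a spurious local minimizer exists for some data if $w$ satisfies the assumptions of Lemma \ref{lem:wells}.

\emph{Step 1: a model function.} Take $d_j$, $h$ and $\iota$ from that lemma. Choose a minimizer $X_+$ of $h$ with $\ell(X_+)>0$, and let $X_-=\iota(X_+)$. Subtract constants from the $d_j$ so that $d_j(X_\pm)=0$. Then $h\ge0$, and $h\ge\kappa$ on $\{\ell=0\}$ for some $\kappa>0$.

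For $\eta>0$, put $\tilde d_1=d_1+\eta\ell$ and $\tilde d_j=d_j$ for $j\ge2$. Define
\[
G(X):=\max_{\xi'\in\partial\varphi(\sigma)}\ \sum_{j=1}^p\frac{\xi'_j\,\tilde d_j(X)}{2\sigma_j}\ \ge\ h(X)+\eta w_1\ell(X).
\]
Thus $G\ge0$ on $\{\ell\ge0\}$, and $G\ge\kappa$ on $\{\ell=0\}$. We have $G(X_-)<0$, because $\xi'_1>0$ on the compact set $\partial\varphi(\sigma)$. For small $\eta$ we also have $G(X_+)<\kappa$. Hence
\begin{equation}
\label{eq:trap}
G(X_-)<\min_{\ell\ge0}G<\min_{\ell=0}G .
\end{equation}
The functions $G$ and $\ell$ depend only on the first $p$ columns. These columns range over one connected component of $\St_\F$, and from now on we work on that component.

\emph{Step 2: realizing the model.} The $\tilde d_j(X)$ with $j\le p$ are the diagonal entries of
\[
\Phi(X)=X^*SX+N^*X+X^*N+\Delta
\]
for a suitable $N\in\F^{n\times p}$ and a real diagonal matrix $\Delta$. Let $\Sigma=\diag(\sigma)$ and $0<\theta<\sigma_p^2$. For small $\varepsilon>0$, the matrix
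\[
M_\varepsilon=\begin{bmatrix}\theta I+\varepsilon S&\varepsilon N\\\varepsilon N^*&\Sigma^2-\theta I+\varepsilon\Delta\end{bmatrix}
\]
is positive definite. Since $m\ge n+p$, it has the form \eqref{eq:M} for some data $A_\varepsilon,B_\varepsilon$. For these data,
\[
(A_\varepsilon X-B_\varepsilon)^*(A_\varepsilon X-B_\varepsilon)=\Sigma^2+\varepsilon\Phi(X).
\]
The eigenvalues of $\Sigma^2$ are simple and positive. So the singular values of the residual are
\[
\sigma_j+\varepsilon\,\frac{\tilde d_j(X)}{2\sigma_j}+O(\varepsilon^2),
\]
uniformly in $X$. The difference quotients of $\varphi$ at $\sigma$ converge to the support function of $\partial\varphi(\sigma)$ \cite[Theorem 23.4]{Rockafellar}. The convergence is uniform on bounded sets of directions, since $\varphi$ is Lipschitz. Therefore
\[
\frac{\nu(A_\varepsilon X-B_\varepsilon)-\varphi(\sigma)}{\varepsilon}\longrightarrow G(X)\qquad\text{uniformly as }\varepsilon\downarrow0 .
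\]
For small $\varepsilon$, the strict inequalities \eqref{eq:trap} thus hold for the Procrustes cost in place of $G$. A minimizer of this cost on $\{\ell\ge0\}$ then lies in the open set $\{\ell>0\}$ and is worse than $X_-$. It is a spurious local minimizer.

\emph{Step 3: identifying the norm.} Suppose that spurious local minimizers never occur. Then, for every $\sigma\in\mathcal C$ and $\xi\in\partial\varphi(\sigma)$, the weights $w$ violate an assumption of Lemma \ref{lem:wells}. Together with $\xi^T\sigma=\varphi(\sigma)$, this leaves two alternatives:
\[
n=p\ \text{ and }\ \xi=\varphi(\sigma)\frac{\sigma}{\|\sigma\|^2},
\qquad\text{or}\qquad
\F=\CC\ \text{ and }\ \xi=\varphi(\sigma)\frac{e_1}{\sigma_1}.
\]
If $p=1$, we are done, because $\nu$ is then a multiple of both norms.

If $p\ge2$, the two candidates for $\xi$ are distinct. The set $\partial\varphi(\sigma)$ is nonempty and convex, so it is a single point. Thus $\varphi$ is differentiable on $\mathcal C$, and its gradient is continuous there by convexity \cite[Section 25]{Rockafellar}. As $\mathcal C$ is connected, the same alternative holds throughout. In the first alternative $\varphi(\sigma)/\|\sigma\|$ has zero gradient on $\mathcal C$, and in the second $\varphi(\sigma)/\sigma_1$ does. By continuity and symmetry, $\nu$ is a multiple of the Frobenius norm or of the spectral norm, respectively.
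\end{proof}

\section{Discussion}

For real data with $m\ge n+p$, the square Frobenius problem of \cite{AVpolar} is the only member of the family \eqref{eq:problem} that never has spurious local minimizers. A convexity-like inequality that excludes them for any other real member must therefore be local or restrict the data. Over the complex numbers there is one further benign problem, the one in the spectral norm. By Proposition \ref{prop:round}, it is also an exact relaxation of its real counterpart.

Three questions remain. First, the constant in Theorem \ref{thm:complex} depends on the conditioning of the matrix $Z$ in Lemma \ref{lem:lyap}, which we have not bounded. Such a bound, perhaps for random data, would be a first step towards rates for local methods. Second, Corollary \ref{cor:merge} describes the lowest values of valleys, but a non-strict local minimizer need not be the lowest point of any valley, and we have not classified such points. Third, the necessity part of Theorem \ref{thm:class} uses $m\ge n+p$, and we do not know whether further norms are benign when there are fewer rows.

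\end{document}
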